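# The Cost of Bias Removal in the Cox-Polya-Gamma Algorithm: Matching Bounds on the Log Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cox-Polya-Gamma (Cox-PG) algorithm samples a gamma frailty approximation to a Bayesian Cox model, with frailty variance $1/\epsilon$, and removes the bias by a Metropolis-Hastings step. Its existing convergence theorem omits that step. We analyze the corrected chain for $N$ subjects, in fixed dimension, with bounded covariates, bounded spline slopes, no random effects and prior variance $\sigma^2$.

The chain is uniformly ergodic, but on explicit designs its worst-case mixing time is $\exp\{\Theta(\sigma^2N^2\epsilon^2)\}$. The exponent given by one-step minorization cannot be improved in general, even by a constant factor. One of our designs remains slow after standardization and loses geometric ergodicity under a flat prior.

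We then consider starting points within a small distance $r$ of the maximum likelihood estimate (MLE). We assume a regular MLE, a nonvanishing frailty bias and $2\le\epsilon\le N^{3/4}$. Up to an additive $O(\log N)$, the largest log mixing time over these points has order $N\epsilon^{-2}(r+\epsilon^{-1})\log\epsilon$. Every fixed $\epsilon$ therefore gives a mixing time exponential in $N$. Mixing is polynomial from the MLE exactly when $\epsilon\gtrsim N^{1/3}$, and from a small fixed neighborhood of it exactly when $\epsilon\gtrsim N^{1/2}$.

## 1 Introduction

Ren, Morris and Barnett (2024) reduce Bayesian Cox regression to truncated Gaussian sampling. They write the baseline log cumulative hazard as a monotone linear spline and introduce a gamma frailty of variance $1/\epsilon$. They then augment the likelihood with beta variables and the Polya-gamma (PG) variables of Polson, Scott and Windle (2013). Their convergence theorem is a uniform ergodicity result for the resulting Gibbs sampler, in the manner of Choi and Hobert (2013), and they suggest using its minorization constant to choose the run length. The algorithm they recommend is a different chain. It takes $\epsilon=100$ and adds the Metropolis-Hastings (MH) calibration of Duan, Johndrow and Dunson (2018) to remove the frailty bias.

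Two improvements seem plausible. The first concerns the rate. The minorization constant contains a factor $e^{-\Delta}$, with $\Delta$ of order $\sigma^2N^2\epsilon^2$. Such bounds are known to deteriorate with sample size (Rajaratnam and Sparks, 2015), whereas other methods give polynomial bounds from suitable starts for logistic and probit data augmentation (Lee and Zhang, 2024; Ascolani and Zanella, 2025). One might therefore regard $e^{-\Delta}$ as an artifact of the proof. The second concerns tuning. The calibrated chain has the correct target for every $\epsilon$, so one might hope to keep $\epsilon$ moderate as $N$ grows.

We show that neither improvement is available in general for the calibrated chain, already without random effects. The bound with exponent $\Delta$ extends to this chain, and there are designs on which it is essentially attained. For regular data with nonvanishing bias, we also give matching upper and lower bounds for starting points near the MLE. These determine how fast $\epsilon$ must grow.

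To our knowledge, no rates were previously known for this chain. Duan et al. (2018) prove ergodicity of calibrated data augmentation. For the uncorrected logistic sampler, Wang and Roy (2018) prove geometric ergodicity under a flat prior, and Brown and Khare (2026) strengthen uniform ergodicity under a Gaussian prior. The closest lower bound is that of Johndrow, Smith, Pillai and Dunson (2019) for imbalanced binary data. It is polynomial and is caused by short steps. Ours are exponential and are caused by rejections.

Bounding convergence through the rejection probability is standard (Roberts and Tweedie, 1996; Brown and Jones, 2022). Langevin proposals are also known to need different tuning in and out of stationarity (Christensen, Roberts and Rosenthal, 2005; Lee, Shen and Tian, 2021). That effect is driven by dimension. Here the dimension is fixed, and the effect comes from the disagreement between two likelihoods.

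Section 2 defines the chain. Section 3 treats arbitrary starting points, and Section 4 treats starting points near the MLE. Section 5 gives examples and Section 6 discusses scope. Proofs are in the supplement.

## 2 Method: the calibrated Cox-PG sampler

Subject $i\le N$ has a death indicator $y_i\in\{0,1\}$, spline values $z_i\in\mathbb R^J$, and covariates $x_i\in\mathbb R^P$ with first coordinate 1. Let $m_i=(z_i,x_i)$, and let $M$ and $X$ have rows $m_i^\top$ and $x_i^\top$. Partition $j$ of the time axis contains $n_j\ge1$ deaths. The parameter is
$$\eta=(u,\beta)\in\mathcal C_0=(0,u^+)^J\times\mathbb R^P,$$
where $u$ holds the spline slopes. The bound $u^+$ corresponds to condition (C2) of Ren et al. Put $D=J+P$ and
$$\lambda_i=e^{m_i^\top\eta},\qquad \psi_i=m_i^\top\eta-\log\epsilon,\qquad b_i=y_i+\epsilon,\qquad \kappa_i=(y_i-\epsilon)/2 .$$
The Cox log likelihood is $\ell$ and the frailty log likelihood is $\ell_\epsilon=\ell-W$, where
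$$\ell(\eta)=\sum_j n_j\log u_j+\sum_i(y_i\log\lambda_i-\lambda_i),\qquad W(\eta)=\sum_i\{b_i\log(1+\lambda_i/\epsilon)-\lambda_i\}.$$
The target $\Pi$ has density $\pi\propto\exp\{\ell(\eta)-\|\eta\|^2/(2\sigma^2)\}$ on $\mathcal C_0$. Throughout, $N\ge2$, $\epsilon\ge2$ and $\sigma\ge1$. The defaults of Ren et al. are $\epsilon=100$ and $\sigma^2=10^6$.

A prime marks a proposed value. One iteration from $\eta$ has three steps.

1. Independently draw $\omega_i\sim\mathrm{PG}(b_i,\psi_i)$ and standard exponentials $\chi_j$. Set $v_j=u_je^{-\chi_j/n_j}$, so that $v_j/u_j\sim\mathrm{Beta}(n_j,1)$.
2. Draw $\eta'$ in one block from the density proportional to
$$\exp\Big\{\kappa^\top M\eta'-\frac12\sum_i\omega_i\psi_i'^2-\frac{\|\eta'\|^2}{2\sigma^2}\Big\}\,\mathbb I(\eta'\in\mathcal C_0,\ u'\ge v).\tag{1}$$
3. Accept $\eta'$ with probability $\min\{1,e^{W(\eta')-W(\eta)}\}$.

Steps 1 and 2 have a transition density $k(\eta,\eta')$ that is reversible for the frailty posterior. The full kernel $K$ is therefore reversible for $\Pi$. Write
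$$p(\eta,\eta')=k(\eta,\eta')\min\{1,e^{W(\eta')-W(\eta)}\},\qquad a(\eta)=\int p(\eta,\eta')\,d\eta',$$
$$T(\eta)=\min\{n:\|K^n(\eta,\cdot)-\Pi\|_{\rm TV}\le1/4\},\qquad T^*=\sup_{\eta\in\mathcal C_0}T(\eta).$$
Since $\Pi$ has no atoms,
$$\|K^n(\eta,\cdot)-\Pi\|_{\rm TV}\ge\{1-a(\eta)\}^n,\qquad\text{so}\qquad T(\eta)\ge\frac{3}{4a(\eta)}.\tag{2}$$
In particular, geometric ergodicity requires $\inf a>0$.

Our conditions involve a fixed $\theta\in(0,1)$. The constants $c,C,N_0,r_0$, and those in $O(\cdot)$ and $\asymp$, are positive and depend only on $J,P,u^+$ and $\theta$. The data are treated as fixed, and the model need not be correct.

## 3 Theoretical results: the rate of uniform ergodicity

**(A1)** $\|m_i\|\le1/\theta$ for all $i$.

Define
$$\Delta=\frac{\sigma^2}{2}\|M^\top\kappa\|^2,\qquad \Gamma=\frac{\sigma^2}{2}\max_i\frac{(x_i^\top X^\top\kappa)_+^2}{\|x_i\|^2}\le\Delta .$$
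Here $\Delta$ is the term $\frac12\widetilde\mu^\top A(\tau_0)^{-1}\widetilde\mu$ in the minorization constant of Ren et al.

**Theorem 1.** *Under (A1), the calibrated chain is uniformly ergodic, and*
$$\Gamma-C(1+\sqrt\Gamma)\log(\Gamma+N\epsilon)\ \le\ \log T^*\ \le\ \Delta+C(N\epsilon\log\epsilon+\log\sigma).$$

Example 1 gives designs with $\Gamma/\Delta$ arbitrarily close to 1. The coefficient of $\Delta$ is thus optimal.

The quantity $\Gamma$ depends on how the covariates are coded, and centering can make it zero. The next condition identifies an obstruction that recoding does not remove.

**(A2)** $X^\top X\succeq\theta NI$. There is $g\in\mathbb R^P$ with $\|g\|\le1/\theta$ and $\min_i|x_i^\top g|\ge\theta$ such that
$$\max_i x_i^\top g'\ge\max_i(x_i^\top g)_++\theta,\qquad\text{where } g'=H^{-1}X^\top\kappa,\quad H=\sum_i\frac{b_i\,x_ix_i^\top}{2|x_i^\top g|}.$$

**Theorem 2.** *Under (A1) and (A2), for $N\ge N_0$,*
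$$c\,\sigma^2N^2\epsilon^2\le\log T^*\le C\sigma^2N^2\epsilon^2 .$$
*If instead the prior is flat on $\mathcal C_0$ and the posterior is proper, the calibrated chain is not geometrically ergodic.*

Far from the origin, the proposal follows the weighted least squares map $g\mapsto g'$. Condition (A2) says that this map can raise the largest fitted hazard. The frailty log likelihood penalizes such a move linearly, while the Cox log likelihood penalizes it exponentially. Up to the value of $\theta$, (A2) is invariant under invertible linear recoding of $x_i$, because the fitted values do not change.

## 4 Theoretical results: starting near the MLE

The states behind Theorems 1 and 2 are remote, whereas Ren et al. initialize their simulations at the MLE. We now turn to starts of that kind.

**(A3)** $\ell$ has a maximizer $\hat\eta$ with $\|\hat\eta\|\le1/\theta$ and $\theta\le\hat u_j\le u^+-\theta$. Also $n_j\ge\theta N$ for all $j$, and $M^\top M\succeq\theta NI$.

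**(A4)** $\|\gamma\|\ge\theta$, where
$$\gamma=\frac1N\sum_i x_i\,\frac{\hat\lambda_i(\hat\lambda_i-y_i)}{1+\hat\lambda_i/\epsilon}.$$

Condition (A3) is the usual regularity of a fixed-dimensional fit. The frailty score for $\beta$ at $\hat\eta$ equals $N\gamma/\epsilon$, so (A4) says that there is a bias to remove. It can be checked from the fitted model, and it is automatic without censoring (Example 3).

Let $\mathcal B_r=\{\eta\in\mathcal C_0:\|\eta-\hat\eta\|\le r\}$ and define
$$T_r=\sup_{\eta\in\mathcal B_r}T(\eta),\qquad E_r=\frac{N\log\epsilon}{\epsilon^2}\Big(r+\frac1\epsilon\Big),\qquad G=\frac{X^\top X}{N},\qquad q=\gamma^\top G^{-1}\gamma .$$

**Theorem 3.** *Assume (A1), (A3), (A4), $N\ge N_0$ and $2\le\epsilon\le N^{3/4}$.*

*(a) For $0\le r\le r_0$,*
$$cE_r-C\le\log T_r\le C(E_r+\log N).$$

*(b) From the MLE,*
$$\log T(\hat\eta)=\Big\{\frac q2+O\Big(\frac1{\sqrt{\log\epsilon}}\Big)\Big\}\frac{N\log\epsilon}{\epsilon^3}+O(\log N).$$

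*(c) The stationary acceptance rate $\bar a=\int a\,d\Pi$ satisfies $\bar a\le Ce^{-cE_0}$. If $N,\epsilon\to\infty$, then, with $\Phi$ the standard normal distribution function,*
$$\bar a=2\Phi\Big(-\sqrt{qN\log\epsilon/\epsilon^3}\Big)+o(1).$$

**Corollary 1.** *Consider a sequence of problems with $N\to\infty$ that satisfies the assumptions of Theorem 3 with common constants.*

1. *If $\epsilon$ is fixed, then $T(\hat\eta)=e^{\Theta(N)}$ and $\bar a$ is exponentially small in $N$.*
2. *$T(\hat\eta)$ is bounded by a power of $N$ if and only if $\liminf\epsilon/N^{1/3}>0$.*
3. *For fixed $0<r\le r_0$, $T_r$ is bounded by a power of $N$ if and only if $\liminf\epsilon/N^{1/2}>0$.*

To interpret the last statement, note that $\|\nabla\ell_\epsilon(\hat\eta)\|\asymp N/\epsilon$ and that both log likelihoods have curvature of order $N$ near $\hat\eta$. For large $\epsilon$, their maximizers are therefore separated by order $\sqrt N/\epsilon$ posterior standard deviations. Polynomial mixing from a fixed neighborhood holds exactly when this standardized bias stays bounded.

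## 5 Illustrative examples

**Example 1: the minorization exponent is attained.** Let $x_i=(1,A)$ for three quarters of the subjects and $x_i=(1,-A)$ for the rest. Allow any death indicators and any spline values with a fixed bound.

Since $\epsilon/4\le-\kappa_i\le\epsilon/2$, the last coordinate of $M^\top\kappa$ is at most $-AN\epsilon/16$. The other coordinates are $O(N\epsilon)$ uniformly in $A$. Using the row $(1,-A)$ in $\Gamma$ gives $\Gamma/\Delta=1-O(A^{-2})$. Hence, for every $\delta>0$, there is a fixed $A$ such that
$$(1-\delta)\Delta\le\log T^*\le(1+\delta)\Delta$$
for all large $N$, uniformly in $\epsilon\ge2$ and $\sigma\ge1$.

**Example 2: one outlying subject suffices.** Let a single covariate take each of the values 0 and 1 for at least a third of the subjects. Let it take the value 10 for the others, of whom there are at least one and at most $\delta N$. The death indicators are arbitrary.

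Take $g=(1,-5/6)$. Its three fitted values are $1$, $1/6$ and $-22/3$. If the third group is omitted, $g'$ has fitted values $-\rho_0$ at 0 and $-\rho_1/6$ at 1, where
$$\rho_k=\frac{\sum_{i\in\text{group }k}(\epsilon-y_i)}{\sum_{i\in\text{group }k}(\epsilon+y_i)}\in[1/3,1].$$
Its fitted value at 10 is then $9\rho_0-5\rho_1/3\ge4/3$. Restoring the third group changes $H$ and $X^\top\kappa$ by $O(\delta N\epsilon)$, and so changes $g'$ by $O(\delta)$. For a small absolute constant $\delta$, (A2) holds for every $\epsilon\ge2$. It continues to hold after the covariate is standardized.

**Example 3: uncensored data.** Assume (A1), (A3) and $y_i=1$ for all $i$. The score equations for the intercept and for the direction $\hat\eta$ give
$$\sum_i(\hat\lambda_i-1)=0,\qquad\sum_i(\hat\lambda_i-1)\log\hat\lambda_i=\sum_jn_j\ge\theta N .$$
Since $\hat\lambda_i\asymp1$, the second equation implies $\sum_i(\hat\lambda_i-1)^2\ge cN$. By the first, the intercept coordinate of $\gamma$ equals
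$$\frac1N\sum_i\frac{(\hat\lambda_i-1)^2}{(1+\hat\lambda_i/\epsilon)(1+1/\epsilon)}\ge c.$$
So (A4) holds for every $\epsilon\ge2$, after decreasing $\theta$.

If the $\hat\lambda_i$ resemble standard exponentials independent of $x_i$, then $q$ is close to 1 for large $\epsilon$. Table 1 evaluates the limit formula of Theorem 3(c) in this case. It is not a simulation. It is consistent with the acceptance rates above 90% that Ren et al. report on data sets of moderate size.

**Table 1.** Limit formula for the acceptance rate, with $q=1$ and $\epsilon=100$.

| $N$ | 200 | $10^3$ | $10^5$ | $10^6$ |
|---|---|---|---|---|
| $2\Phi(-\sqrt{E_0})$ | 0.98 | 0.95 | 0.50 | 0.03 |

## 6 Discussion

Calibration makes the Cox-PG sampler exact, but it does not free $\epsilon$ from the sample size. Under the conditions of Theorem 3, the frailty bias stays within a bounded number of standard deviations when $\epsilon\gtrsim N^{1/2}$. Calibration permits $\epsilon$ as small as $N^{1/3}$ at polynomial cost, and no smaller. This gain requires an accurate starting point.

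Our results concern a common $\epsilon$, a joint Gaussian draw, unit case weights and fixed dimension. They do not cover the subject-specific location and scale calibrations of Duan et al. (2018), which can match the two scores at $\hat\eta$. Those calibrations, and models with random effects, are left open.

## Supplement: Proofs

### S1 Preliminaries

**Definition 1** (Polson et al., 2013). A variable $\omega\sim\mathrm{PG}(b,\psi)$ is a sum of independent gamma variables with shape $b$ and scales $\tau_k=\{2\pi^2(k-1/2)^2+\psi^2/2\}^{-1}$, $k\ge1$. Its density relative to $\mathrm{PG}(b,0)$ is $\cosh^b(\psi/2)e^{-\omega\psi^2/2}$.

Thus $\omega$ is stochastically smaller than $\mathrm{PG}(b,0)$, and
$$\mathbb Ee^{-\omega(t^2-\psi^2)/2}=\Big\{\frac{\cosh(\psi/2)}{\cosh(t/2)}\Big\}^b.\tag{3}$$
Differentiation gives
$$\bar\omega:=\mathbb E\omega=\frac{b\tanh(\psi/2)}{2\psi},\qquad\psi^2\operatorname{Var}\omega=\bar\omega-\frac{b}{4\cosh^2(\psi/2)}.\tag{4}$$

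**Lemma 1.** *If $|t|\tau_1\le1/2$, then $\log\mathbb Ee^{t(\omega-\bar\omega)}=\frac12t^2\operatorname{Var}(\omega)\{1+O(|t|\tau_1)\}$. If $\omega_i\sim\mathrm{PG}(b_i,\psi_i)$ are independent, $|\psi_i|\ge\psi_0\ge0$, $\sum_i\bar\omega_i\le S$, $|\alpha_i|\le1$ and $0<\delta\le1$, then*
$$\mathbb P\Big(\Big|\sum_i\alpha_i(\omega_i-\bar\omega_i)\Big|\ge\delta S\Big)\le2\exp\{-\delta^2S(1+\psi_0^2)/8\}.$$

*Proof.* The cumulant function is $b\sum_k\{-\log(1-t\tau_k)-t\tau_k\}$, and $\operatorname{Var}\omega=b\sum_k\tau_k^2$. This gives the expansion and the upper bound $t^2\tau_1\bar\omega$. For the tail, apply Chernoff's bound with $t=\pm\delta/(2\tau)$, where $\tau=2/(1+\psi_0^2)$ bounds all the scales. ∎

**Lemma 2.** *We have*
$$-\sum_i\lambda_i\le W(\eta)\le\min\Big\{N,\ N+\epsilon-\frac12\max_i\lambda_i\Big\}.$$
*Under (A1), $\nabla W$ and $\nabla^2W$ are $O(N/\epsilon)$ on bounded sets. Moreover $\nabla_\beta W(\hat\eta)=-N\gamma/\epsilon$.*

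*Proof.* The $i$th summand is at least $-\lambda_i$. It is maximized at $\lambda_i=y_i$, where it is at most 1. Also, $b_i\log(1+\lambda/\epsilon)-\lambda/2$ has maximum $b_i\log(2b_i/\epsilon)-b_i+\epsilon/2\le\epsilon$, because $\epsilon\le b_i\le3\epsilon/2$. The remaining claims follow from
$$\nabla W=\sum_im_i\frac{\lambda_i(y_i-\lambda_i)}{\epsilon+\lambda_i}.\qquad∎$$

### S2 Proof of Theorem 1

*Upper bound.* Dropping the indicator and the terms in $\omega$ bounds the integral of (1) by $(2\pi\sigma^2)^{D/2}e^\Delta$. Let $\eta$ be arbitrary and let $\eta'\in[u^+/2,u^+)^J\times[0,1]^P$. Then $|\psi_i'|\le C\log\epsilon$ and $|\kappa^\top M\eta'|\le CN\epsilon$. Stochastic domination and (3) give
$$\mathbb Ee^{-\omega_i\psi_i'^2/2}\ge\cosh^{-b_i}(\psi_i'/2)\ge e^{-C\epsilon\log\epsilon}.$$
Also $\mathbb P(v\le u')\ge2^{-N}$, and the acceptance probability is at least $e^{-CN}$ by Lemma 2. Hence
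$$p(\eta,\eta')\ge\exp(-\Delta-CN\epsilon\log\epsilon-D\log\sigma)$$
on this box, for every $\eta$. A minorization of total mass $\delta$ bounds the total variation distance by $(1-\delta)^n$. This proves uniform ergodicity and the upper bound.

*Lower bound.* We may assume $\Gamma>0$. Let $\eta_t$ have all slopes $1/t$, intercept $-t$ and other coordinates zero. As $t\to\infty$, we have $W(\eta_t)\to0$, $v\to0$ and, by (4), $\omega\to0$ in probability. By dominated convergence, the proposal converges in total variation to (1) with $\omega=0$ and $v=0$. Under that law $\beta'\sim\mathrm N(\sigma^2X^\top\kappa,\sigma^2I)$, and
$$\lim_{t\to\infty}a(\eta_t)=\mathbb E\min\{1,e^{W(\eta')}\}.$$

Let $i$ attain the maximum in $\Gamma$. Then $x_i^\top\beta'=\sigma\|x_i\|(\sqrt{2\Gamma}+\zeta)$, where $\zeta$ is standard normal and $\sigma\|x_i\|\ge1$. Put $A=\log\{2(\Gamma+N+\epsilon)\}+u^+\sqrt J/\theta$.

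If $\sqrt{2\Gamma}+\zeta\ge A$, then $\lambda_i'\ge2(\Gamma+N+\epsilon)$, so $W(\eta')\le-\Gamma$ by Lemma 2. The complementary event has probability at most $e^{-\Gamma+A\sqrt{2\Gamma}}$, by Chernoff's bound with parameter $\sqrt{2\Gamma}$. Thus $\inf a\le2e^{-\Gamma+A\sqrt{2\Gamma}}$, and (2) completes the proof. ∎

### S3 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, note that $cN\epsilon I\preceq H\preceq CN\epsilon I$ and $\|g'\|\le C$. Fix a small constant $\delta>0$. Start at $\eta=(u,Rg)$, where $u$ is arbitrary and
$$\delta^{-1}\log(N\epsilon)\le R\le\delta\sigma^2N\epsilon.$$
Then $\psi_i=\{1+O(\delta)\}Rx_i^\top g$. By (4), $\bar\omega_i=\{1+O(\delta)\}b_i/(2R|x_i^\top g|)$.

Apply Lemma 1 to each matrix entry, with $S=CN\epsilon/R$ and $\psi_0=cR$. Outside an event of probability $Ce^{-c\delta^2N\epsilon R}$,
$$Q_{\beta\beta}:=\sum_i\omega_ix_ix_i^\top+\sigma^{-2}I=R^{-1}\{H+O(\delta N\epsilon)\}.$$
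The first diagonal entry shows that $\sum_i\omega_i\le CN\epsilon/R$.

Given $(\omega,v,u')$, the vector $\beta'$ is Gaussian with precision $Q_{\beta\beta}$ and mean
$$Q_{\beta\beta}^{-1}\sum_ix_i\{\kappa_i-\omega_i(z_i^\top u'-\log\epsilon)\}=Rg'+O(\delta R).$$
It lies within $\delta R$ of this mean except with probability $Ce^{-c\delta^2N\epsilon R}$.

Put $\mu=\max_i(x_i^\top g)_+$. Outside the exceptional events, and for small $\delta$, (A2) gives $\max_i\lambda_i'\ge e^{R(\mu+\theta/2)}$. Meanwhile $\max_i\lambda_i\le Ce^{R\mu}$. By Lemma 2,
$$W(\eta')-W(\eta)\le N+\epsilon+CNe^{R\mu}-\tfrac12e^{R(\mu+\theta/2)}\le-N\epsilon R .$$
The last step holds for small $\delta$ because $e^{R\theta/2}\ge(N\epsilon)^{\theta/(4\delta)}R\theta/4$. Therefore $a(\eta)\le Ce^{-c\delta^2N\epsilon R}$.

For $N\ge N_0$ we may take $R=\delta\sigma^2N\epsilon$, and (2) gives the lower bound. Under a flat prior, $\sigma^{-2}=0$ and $R$ can tend to infinity. Then $\inf a=0$. ∎

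### S4 Lemmas for Theorem 3

From now on the assumptions of Theorem 3 hold, and $N$ is sufficiently large. Note that $q\asymp1$.

The function $\ell$ is concave, and $cNI\preceq-\nabla^2\ell\preceq CNI$ on $\mathcal B_{\theta/2}$. Hence $\ell(\hat\eta+d)\le\ell(\hat\eta)-cN\min(\|d\|^2,\|d\|)$ throughout $\mathcal C_0$. The prior factor is at most 1, and it is at least $c$ on $\mathcal B_{\theta/2}$. Integration gives
$$\pi\le CN^{D/2},\qquad\inf_{\mathcal B_r}\pi\ge ce^{-CNr^2}\quad(r\le\theta/2),\qquad\Pi(\mathcal B_R^c)\le Ce^{-cN\min(R^2,R)}.\tag{5}$$

Given $(\omega,v)$, the increment $d=\eta'-\eta$ has density proportional to
$$\exp(s^\top d-d^\top Qd/2)\,\mathbb I(v_j\le u_j+d_{u,j}<u^+\text{ for all }j),\tag{6}$$
where
$$s=\sum_im_i(\kappa_i-\omega_i\psi_i)-\eta/\sigma^2,\qquad Q=\sum_i\omega_im_im_i^\top+\sigma^{-2}I .$$
Write $\bar s=\mathbb Es$, $\bar Q=\mathbb EQ$ and $\xi=s-\bar s$. By (4), $\kappa_i-\bar\omega_i\psi_i=y_i-b_i\lambda_i/(\epsilon+\lambda_i)$. Therefore
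$$\bar s=\nabla\ell(\eta)-\nabla W(\eta)-(n_1/u_1,\dots,n_J/u_J,0,\dots,0)-\eta/\sigma^2.\tag{7}$$
Set $L=\log\epsilon$ and $h=L/\epsilon$. Then $E_0=Nh/\epsilon^2$ and $E_r=E_0+Nhr/\epsilon$.

The main estimate expands the log acceptance ratio on an event whose complement is exponentially unlikely.

**Lemma 3.** *There are positive constants $\epsilon_1$, $c_1\le1$ and $r_1\le\theta/2$ with the following property. Let $\epsilon\ge\epsilon_1$, $r\le r_1$, $\eta\in\mathcal B_r$ and $1+E_r\le U\le c_1Nh$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ce^{-U}$ on which $\sum_i\omega_i\le CN/h$ and*
$$W(\eta')-W(\eta)=-2qE_0-\frac{2h}{\epsilon}\gamma^\top G^{-1}\nabla_\beta\ell(\eta)+Y+O\{(r+1/L)U\}.\tag{8}$$
*The variable $Y$ is independent of $v$ and satisfies*
$$\log\mathbb Ee^{tY}=2qE_0t^2\{1+O(1/L)\},\qquad|t|\le1.\tag{9}$$

*Proof. Step 1: the PG variables.* We have $\psi_i=-L+O(1)$. By (4), both $\bar\omega_i$ and $\psi_i^2\operatorname{Var}\omega_i$ equal $\{1+O(1/L)\}/(2h)$. Use Lemma 1 with $S=N/h$, $\psi_0=L/2$ and $\delta^2=32Uh/(NL^2)\le L^{-2}$. Except with probability $Ce^{-U}$,
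$$Q=\frac{M^\top M+O(N/L)}{2h},\qquad\|\xi\|\le C\sqrt{UN/h}\le C\sqrt{c_1}\,N,\qquad\max_j\chi_j\le U.$$
The first relation includes the bound on $\sum_i\omega_i$.

*Step 2: the slopes barely move.* Condition on such $(\omega,v)$. Integrating $d_\beta$ out of (6) leaves a density proportional to $\exp(\tilde s^\top d_u-d_u^\top\tilde Qd_u/2)$ on the constraint set, where
$$\tilde s=s_u-Q_{u\beta}Q_{\beta\beta}^{-1}s_\beta,\qquad0\preceq\tilde Q\preceq Q_{uu}\preceq CN^2I.$$
By (7), $\tilde s_j=-n_j/u_j+O\{N(r+1/\epsilon+\sqrt{c_1})\}$. Choose $r_1$, $\epsilon_1$ and $c_1$ so that $-CN\le\tilde s_j\le-cN$.

The cube $[0,1/N]^J$ is feasible, so the normalizing integral is at least $cN^{-J}$. Every feasible point has $d_{u,j}\ge v_j-u_j\ge-CU/N$. The normalized density is therefore at most $CN^J\exp(CU-cN\|d_u\|_1)$. It follows that $\|d_u\|\le CU/N$, for a larger $C$, except with probability $Ce^{-U}$.

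*Step 3: the regression coefficients.* We can write
$$d_\beta=Q_{\beta\beta}^{-1}(s_\beta-Q_{\beta u}d_u)+Q_{\beta\beta}^{-1/2}\zeta,$$
with $\zeta$ standard Gaussian and independent of $(\omega,v,d_u)$. Let $\mathcal G$ be the event that the preceding bounds hold and $\|\zeta\|\le C\sqrt U$. Put $A=h(r+1/\epsilon)+\sqrt{hU/N}$. On $\mathcal G$,
$$d_\beta=\frac{2h}NG^{-1}(\bar s_\beta+\xi_\beta)+\sqrt{\frac{2h}N}\,G^{-1/2}\zeta+O(A/L+U/N).$$
The two explicit terms are $O(A)$. Moreover $NA/\epsilon=E_r+\sqrt{E_0U}\le2U$, and $\|d\|\le Ch$.

*Step 4: the acceptance ratio.* On the segment from $\eta$ to $\eta'$, Lemma 2 gives
$$\nabla_uW=O(N/\epsilon),\qquad\nabla_\beta W=-(N/\epsilon)\{\gamma+O(r+h)\}.$$
By (7) and $\epsilon/N\le\epsilon^{-1/3}$, we also have $\bar s_\beta=\nabla_\beta\ell(\eta)+(N/\epsilon)\{\gamma+O(r+1/L)\}$. Integrating along the segment yields (8), with
$$Y=-\frac{2h}\epsilon\gamma^\top G^{-1}\xi_\beta-\frac{\sqrt{2hN}}\epsilon\gamma^\top G^{-1/2}\zeta .$$
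This is a function of $(\omega,\zeta)$, so it is independent of $v$. Its two terms are independent and centered, and each has variance $2qE_0\{1+O(1/L)\}$. The coefficient of each $\omega_i$ is $O(hL/\epsilon)$. The first part of Lemma 1 now gives (9). ∎

For the upper bounds we combine one-step overlap, as in Lovász (1999), with a weak Poincaré inequality, as in Andrieu et al. (2022). Let $\delta_R$ be the infimum of
$$\int\min\{p(\eta,z),p(\tilde\eta,z)\}\,dz$$
over $\eta,\tilde\eta\in\mathcal B_R$ with $\|\eta-\tilde\eta\|\le N^{-2}$. Taking $\tilde\eta=\eta$ shows that $a\ge\delta_R$ on $\mathcal B_R$.

**Lemma 4.** *For $\epsilon$ above a sufficiently large constant and $R\le r_1$,*
$$-\log\delta_R\le\frac{qE_0}2+C\Big(\frac{E_0}{\sqrt L}+\frac{NhR}\epsilon+\log N\Big).$$

*Proof.* Apply Lemma 3 at $\eta$ with $U=C_1(E_R+\log N)$, where $C_1$ is a large constant. This is admissible for large $\epsilon$ and $N$, since $E_R\le2Nh/\epsilon$ and $Nh\ge cN^{1/4}$.

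Let $\mathcal V=\{\min_j\chi_j\ge1\}$, which has probability $e^{-J}$. On $\mathcal V$ we have $u_j-v_j\ge c/N$, and so $v\le\tilde u$. If also $\sum_i\omega_i\le CN/h$, the density of $(\omega,v)$ under $\tilde\eta$, relative to that under $\eta$, is
$$\prod_j\Big(\frac{u_j}{\tilde u_j}\Big)^{n_j}\prod_i\Big\{\frac{\cosh(\tilde\psi_i/2)}{\cosh(\psi_i/2)}\Big\}^{b_i}e^{-\omega_i(\tilde\psi_i^2-\psi_i^2)/2}=e^{O(N\epsilon\|\eta-\tilde\eta\|)}\ge c.$$
The law (1) does not involve the current state, and $|W(\eta)-W(\tilde\eta)|\le1$. The overlap is therefore at least $c\,\mathbb E[\min\{1,e^{W(\eta')-W(\eta)}\};\mathcal V\cap\mathcal G]$.

Put $\nu=qE_0$. By (8) and the independence of $Y$ and $v$, this is at least
$$c\,e^{-C\{NhR/\epsilon+(R+1/L)U\}}\Big[e^{-J}\,\mathbb E\min(1,e^{Y-2\nu})-Ce^{-U}\Big].\tag{10}$$

Let $\tilde{\mathbb E}$ denote expectation after tilting by $e^{Y/2}$. With $t=L^{-1/2}$, (9) gives $\log\tilde{\mathbb E}e^{\pm t(Y-2\nu)}\le C\nu/L$. By Jensen's inequality,
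$$\tilde{\mathbb E}|Y-2\nu|\le t^{-1}(\log2+C\nu/L).$$
Since $\min(1,e^x)=e^{x/2-|x|/2}$, another use of Jensen's inequality gives
$$\mathbb E\min(1,e^{Y-2\nu})=e^{-\nu}\,\mathbb Ee^{Y/2}\ \tilde{\mathbb E}e^{-|Y-2\nu|/2}\ge\exp\Big(-\frac\nu2-\frac{C\nu}{\sqrt L}-C\sqrt L\Big).$$
For large $C_1$, the second term in the bracket of (10) is at most half the first. Finally, $RE_0\le NhR/\epsilon$ and $\sqrt L\le\log N$. Substitution proves the claim. ∎

**Lemma 5.** *There is a constant $C_*$ with the following property. Let $\eta_0\in\mathcal B_r$ with $r\le r_1$, and let $R\ge r$ be bounded by a constant. If*
$$N\min(R^2,R)\ge C_*\{Nr^2+\log N-\log a(\eta_0)\},$$
*then $T(\eta_0)\le N^C/\delta_R$. The constant $C_*$ does not depend on the bound on $R$.*

*Proof. Step 1: the first accepted move.* By reversibility, its density relative to $\Pi$ is
$$f(\eta)=\frac{p(\eta,\eta_0)}{a(\eta_0)\pi(\eta_0)}.$$
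The normalized density (1) vanishes at $\eta_0$ unless $v\le u_0$. In that case, expand it about $\eta_0$ as in (6). Put $A=1+\|s\|+\|Q\|\le C\epsilon(N+\sum_i\omega_i)$. Integration over $[0,c/A]^D$ shows that the density at $\eta_0$ is at most $CA^D$.

From every current state, $\sum_i\omega_i$ is stochastically smaller than $\mathrm{PG}(\sum_ib_i,0)$, whose $D$th moment is at most $C(N\epsilon)^D$. Hence $\sup_\eta p(\eta,\eta_0)\le N^C$. By (5),
$$\log\|f\|_\infty\le C(Nr^2+\log N)-\log a(\eta_0).$$
For large $C_*$, (5) then gives $\Pi(\mathcal B_R^c)\|f\|_\infty^2\le1/32$. Since $R$ is bounded, we also have $\log\|f\|_\infty\le CN$.

*Step 2: a weak Poincaré inequality.* For bounded $\phi\ge0$, put
$$e_\phi(x)=\int\{\phi(x)-\phi(z)\}^2p(x,z)\,dz,\qquad\mathcal E(\phi)=\frac12\int e_\phi\,d\Pi.$$
For $x,y\in\mathcal B_R$ at distance at most $N^{-2}$, the definition of $\delta_R$ gives
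$$\{\phi(x)-\phi(y)\}^2\le2\{e_\phi(x)+e_\phi(y)\}/\delta_R.\tag{11}$$
For general $x,y\in\mathcal B_R$, divide their segment into $m=1+\lceil2RN^2\rceil$ equal pieces, with endpoints $x^{(l)}$. Log-concavity gives
$$\pi(x)\pi(y)\le\|\pi\|_\infty\min\{\pi(x^{(l)}),\pi(x^{(l+1)})\}.$$
The map $(x,y)\mapsto(x^{(l)},x^{(l+1)})$ has Jacobian $m^{-D}$. Cauchy-Schwarz along the segment, this change of variables and (11) yield
$$\iint_{\mathcal B_R^2}\{\phi(x)-\phi(y)\}^2\,d\Pi\,d\Pi\le Cm^{D+2}\|\pi\|_\infty\,\mathcal E(\phi)/\delta_R.$$
Consequently,
$$\operatorname{Var}_\Pi\phi\le N^C\mathcal E(\phi)/\delta_R+\Pi(\mathcal B_R^c)\|\phi\|_\infty^2.\tag{12}$$

*Step 3: convergence.* The two-block Gibbs kernel $k$ is positive semidefinite. The identity
$$\min(e^{W(x)},e^{W(y)})=\int_0^\infty\mathbb I(e^{W(x)}>t)\,\mathbb I(e^{W(y)}>t)\,dt$$
writes the quadratic form of $p$ as a mixture of quadratic forms of $k$ (compare Rudolf and Ullrich, 2013). Rejections add a nonnegative term, so $K$ is positive semidefinite.

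Thus $V_n=\operatorname{Var}_\Pi(K^nf)$ satisfies $V_{n+1}\le V_n-\mathcal E(K^nf)$. By (12),
$$V_n\le1/32+(1-\delta_RN^{-C})^n\|f\|_\infty^2.$$
After increasing $C$, we get $V_n\le1/16$ within $N^C/\delta_R$ steps. The total variation distance from the initial density $f$ is then at most $1/8$.

The first acceptance time is geometric and independent of the accepted state. It exceeds $\lceil3/\delta_R\rceil$ with probability less than $1/8$. Adding the two times proves the lemma. ∎

### S5 Proof of Theorem 3

We first treat $\epsilon\ge\epsilon_0$, choosing the constant $\epsilon_0$ large and $r_0$ small. We then treat $2\le\epsilon\le\epsilon_0$.

**Large $\epsilon$: lower bounds.** Apply Lemma 3 with $U=(1+q)(1+E_r)$. Using $\min(1,e^x)\le e^{x/2}$ and (9), we obtain, for $\eta\in\mathcal B_r$,
$$a(\eta)\le Ce^{-U}+\exp\Big\{-\frac{qE_0}2-\frac h\epsilon\gamma^\top G^{-1}\nabla_\beta\ell(\eta)+C(r+1/L)U\Big\}.\tag{13}$$
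Choose $\eta=\hat\eta-r(0,w)$, where $w=G^{-1}\gamma/\|G^{-1}\gamma\|$. Strong concavity gives $w^\top\nabla_\beta\ell(\eta)\ge cNr$. For small $r_0$ and large $\epsilon_0$, (13) therefore gives $a(\eta)\le Ce^{-cE_r}$. At $r=0$ it gives
$$a(\hat\eta)\le C\exp\{-(q/2-C/L)E_0\}.$$
By (2), these are the lower bounds in (a) and (b).

**Large $\epsilon$: upper bounds.** Let $\eta_0\in\mathcal B_r$. Lemma 4 gives $-\log a(\eta_0)\le C(E_r+\log N)$. Take
$$R=C_2\big\{r+\sqrt{(E_r+\log N)/N}\big\}$$
with $C_2$ a large constant. Since $E_r/N\le h(r+1/\epsilon)^2$, we can ensure $R\le r_1$ by the choice of $r_0$, $\epsilon_0$ and $N_0$. The hypothesis of Lemma 5 then holds. Moreover,
$$\frac{NhR}\epsilon\le C\Big(\frac{Nhr}\epsilon+\sqrt h\,E_r+\sqrt{hE_0\log N}\Big)\le C\Big(\frac{Nhr}\epsilon+\frac{E_0}{\sqrt L}+\log N\Big).$$
Lemmas 4 and 5 give
$$\log T_r\le\frac{qE_0}2+C\Big(\frac{E_0}{\sqrt L}+\frac{Nhr}\epsilon+\log N\Big).$$
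This proves the upper bounds in (a) and (b).

**Large $\epsilon$: acceptance rate.** Take $r=c_2/\epsilon$ with $c_2$ small. The gradient term in (13) is $O(c_2E_0)$ throughout $\mathcal B_r$, so $a\le Ce^{-cE_0}$ there. By (5), $\Pi(\mathcal B_r^c)\le Ce^{-cN/\epsilon^2}\le Ce^{-cE_0}$. This proves the bound in (c). It also proves the limit formula when $E_0\to\infty$.

Otherwise, pass to a subsequence on which $qE_0\to\nu<\infty$. Fix $A$, and apply Lemma 3 with $r=A/\sqrt N$ and $U=\sqrt L$. The gradient term in (8) is $O(A\sqrt{hE_0})$. It tends to zero, as do the remainder and $\mathbb P(\mathcal G^c)$.

By (9), along any sequence of states in $\mathcal B_r$, the log acceptance ratio converges in law to $Z\sim\mathrm N(-2\nu,4\nu)$. Gaussian integration, as in Roberts, Gelman and Gilks (1997), gives $\mathbb E\min(1,e^Z)=2\Phi(-\sqrt\nu)$. Since $\Pi(\mathcal B_r^c)\le Ce^{-cA^2}$, letting $A\to\infty$ proves the formula.

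**Bounded $\epsilon$: lower bounds.** Now $E_r\asymp N$. We show that $a\le Ce^{-cN}$ on $\mathcal B_{r_2}$ for a small constant $r_2$. By (2) and (5), this gives the lower bound in (a) and the bound in (c).

Fix $\eta\in\mathcal B_{r_2}$ and put $F(d)=\bar s^\top d-d^\top\bar Qd/2$. Up to a constant, the $i$th term of $\ell_\epsilon$ is $\kappa_i\psi_i-b_i\log\cosh(\psi_i/2)$. Jensen's inequality in (3) gives the quadratic bound of Jaakkola and Jordan (2000):
$$\ell_\epsilon(\eta')-\ell_\epsilon(\eta)\ge F(d)+\sum_jn_j\log\frac{u_j'}{u_j}+\frac{\|\eta'\|^2-\|\eta\|^2}{2\sigma^2}\ge F(d)-\sum_j\chi_j-C.$$
Also $\ell(\eta')\le\ell(\hat\eta)\le\ell(\eta)+CNr_2^2$. Hence
$$W(\eta')-W(\eta)\le-F(d)+\sum_j\chi_j+CNr_2^2+C.\tag{14}$$

By (7) and (A4), $\|\bar s_\beta\|\ge cN$ when $r_2$ is small. In addition, $\|\bar s\|\le CN$ and $cNI\preceq\bar Q\preceq CNI$. Move a small fixed distance in the direction $(0,\bar s_\beta)$. This gives a bounded cube of volume at least $c$, with $0\le d_{u,j}<\theta/2$, on which $F\ge4c_3N$. The cube is feasible for every $v$, and $c_3>0$ is unaffected by decreasing $r_2$.

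By Lemma 1, for fixed small $\delta$ and except with probability $Ce^{-c\delta^2N}$,
$$|s^\top d-d^\top Qd/2-F(d)|\le\delta N(1+\|d\|^2)\qquad\text{for all }d.$$
For a large constant $C_3$ and small $\delta$, the exponent in (6) is then

- at least $3c_3N$ on the cube;
- at most $-cN\|d\|^2$ when $\|d\|>C_3$;
- at most $2c_3N$ when $\|d\|\le C_3$ and $F(d)\le c_3N$.

Therefore $\mathbb P\{F(d)\le c_3N\}\le Ce^{-cN}$. Likewise $\mathbb P(\sum_j\chi_j>c_3N/4)\le Ce^{-cN}$. For small $r_2$, (14) gives $W(\eta')-W(\eta)\le-c_3N/2$ outside these events. This proves the claim.

**Bounded $\epsilon$: upper bound.** Fix any constant $R$, and let $\eta\in\mathcal B_R$ and $\eta'\in\mathcal B_{r_1}$. By Lemma 1, with probability at least $1/2$ we have $c_RNI\preceq Q\preceq C_RNI$ and $\|s\|\le C_RN$.

Bound the normalizing integral of (6) by the unconstrained Gaussian integral. On this event, the conditional density at $\eta'$ is then at least $e^{-C_RN}\mathbb I(v\le u')$. Both $\mathbb P(v\le u')$ and the acceptance probability are at least $e^{-CN}$, the latter by Lemma 2. Since $v$ and $\omega$ are independent, $\delta_R\ge e^{-C_RN}$ for a larger $C_R$.

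Taking $R=r_1$ first gives $-\log a(\eta_0)\le CN$ on $\mathcal B_{r_1}$. A sufficiently large constant $R$ then satisfies the hypothesis of Lemma 5, so $\log T_r\le CN$. This completes (a). For bounded $\epsilon$, part (b) follows from (a) by enlarging its constant. ∎

### S6 Proof of Corollary 1

The first statement follows from Theorem 3(a) and (c). By (a), $T_r$ is polynomially bounded if and only if $E_r=O(\log N)$. This fails along any subsequence with $\epsilon\le N^{1/4}$, where $E_r\ge cN^{1/4}$. For $N^{1/4}\le\epsilon\le N^{3/4}$ we have $\log\epsilon\asymp\log N$. The condition then becomes $N/\epsilon^3=O(1)$ when $r=0$, and $N/\epsilon^2=O(1)$ when $r>0$ is fixed. ∎
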